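# Extending Newman's Lemma to Productive Term Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newman's lemma is known to fail in infinitary rewriting: local confluence and convergence of all reductions do not make limits unique. We show that it holds when convergence is replaced by *strong productivity*: along every fair reduction, each finite depth eventually becomes immune to further rewriting. In any finite first-order rewrite system, left-linear or not, every strongly productive term is infinitarily confluent if the critical pairs, formed without the occurs check, are infinitarily joinable.

For left-linear systems, strong productivity of all finite terms follows from termination of rewriting with forbidden patterns, provided the patterns block no position demanded by the left-hand sides. Canonical here-patterns are an example. For such systems the critical pair condition is necessary and sufficient for iterated restricted normalization to have unique results. Ordinary confluence is not needed and may fail. Under a similar termination hypothesis, we also extend proof by consistency to equations between infinite objects defined by exhaustive left-linear constructor systems.

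## 1 Introduction and Overview

For a terminating term rewriting system (TRS), uniqueness of results is a local matter. Newman's lemma [19] reduces it to local confluence, and Knuth and Bendix [15] reduce that to finitely many critical pairs. Systems that compute with infinite data do not terminate, so this method is unavailable for them.

Gramlich and Schernhammer [9] recover termination by *forbidden patterns*, which exclude certain redexes in certain contexts. They compute a head-normal form with the restricted relation and then treat its arguments in the same way. To conclude that this procedure finds the normal form, they assume that the unrestricted system is confluent. We ask whether restricted termination can also take over the role that termination plays in Newman's lemma.

**Example 1.** Let $\mathcal D$ be the following stream program, whose first line is the running example of [9]:

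$$
\begin{array}{ll}
\mathsf{inf}(x)\to x:\mathsf{inf}(\mathsf s(x)) & \mathsf{2nd}(x:y:zs)\to y\\
\mathsf{inc}(x:xs)\to \mathsf s(x):\mathsf{inc}(xs) & \mathsf{tl}(x:xs)\to xs\\
\mathsf{zip}(x:xs,ys)\to x:\mathsf{zip}(ys,xs) & \mathsf{dup}(x:xs)\to x:x:\mathsf{dup}(xs)\\
\mathsf{nat}\to 0:\mathsf s(0):\mathsf{inc}(\mathsf{tl}(\mathsf{nat}))
\end{array}
$$

Let $\mathcal E$ consist of three shortcuts:

$$
\mathsf{nat}\to\mathsf{inf}(0),\qquad
\mathsf{inc}(\mathsf{inf}(x))\to\mathsf{inf}(\mathsf s(x)),\qquad
\mathsf{zip}(xs,xs)\to\mathsf{dup}(xs).
$$

The union is non-terminating, overlapping, collapsing and not left-linear. Its critical pairs can be joined, but each join uses the very shortcut that is in question. Does it follow that the shortcuts never change a result?

The standard theorems on infinitary confluence do not apply. They concern orthogonal systems [13] or weakly orthogonal ones [5], so all critical pairs must be trivial. One might try to replace termination in Newman's lemma by convergence of all reductions, but Klop and de Vrijer [14] showed that this fails. Here is an example of the same phenomenon.

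**Example 2.** Consider

$$
a\to c(b),\quad b\to c(a),\quad a\to A,\quad b\to B,\quad c(A)\to A,\quad c(B)\to B.
$$

The critical pairs are joinable, since $c(b)\to c(c(a))\to^* A$, and symmetrically for $B$. Every infinite reduction from a finite term converges to the normal form $c^\omega$. Nevertheless $a$ has the three normal forms $A$, $B$ and $c^\omega$.

On the way to $c^\omega$, no occurrence of $c$ is ever safe from being rewritten. A productive program behaves differently: it commits to each part of its output. We prove that such commitment is enough.

- A strongly productive term is infinitarily confluent if the one-step peaks at its reducts are infinitarily joinable (Theorem 1). Hence it suffices to join critical pairs (Theorem 2). Non-left-linear rules, collapsing rules, infinite terms and transfinite reductions are all allowed.
- For a left-linear system that terminates under demand-respecting forbidden patterns, infinitary joinability of the critical pairs is exactly what makes the procedure of [9] determinate (Theorem 3).
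- Equations about an exhaustive left-linear constructor system can be proved by joining critical pairs, if a linearization of the program and the equations terminates under the same kind of restriction (Theorem 4). This settles Example 1.

Section 2 fixes notation and Section 3 introduces fairness and productivity. Section 4 contains the main theorem. Section 5 derives productivity from forbidden patterns, and Section 6 treats equations. Section 7 discusses related work.

## 2 Preliminaries

For general background we refer to [21]. Signatures are finite and may be many-sorted. Terms may be infinite unless they are called finite. A TRS has finitely many rules $l\to r$, where $l$ and $r$ are finite, $l$ is not a variable, and every variable of $r$ occurs in $l$. The roots of left-hand sides are *defined* symbols, and the other function symbols are *constructors*. A *constructor term* contains no defined symbol. We write $Pos_{\mathcal F}(t)$ for the non-variable positions of $t$ and $\le$ for the prefix order. The *depth* of a position is its length.

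A *redex* of $t$ is a pair $\rho=(p,l\to r)$ such that $t|_p$ is an instance of $l$. Contracting it yields $t/\rho$. A *normal form* is a possibly infinite term without redexes.

**Reductions.** A *closed reduction* is a sequence $(t_\beta)_{\beta\le\alpha}$ with steps $t_\beta\to t_{\beta+1}$ that is strongly convergent. This means that at each limit ordinal $\lambda\le\alpha$, the depths of the preceding steps tend to infinity and $t_\lambda$ is the limit of the preceding terms. Its length is countable [13]. We write $t_0\twoheadrightarrow t_\alpha$ and call $t_\alpha$ a *reduct* of $t_0$. The notation $\to^*$ is reserved for finite reductions. The relation $\twoheadrightarrow$ is transitive and closed under contexts and substitutions.

An *open reduction* is a sequence $(t_\beta)_{\beta<\lambda}$, with $\lambda$ a countable limit ordinal, whose segments $(t_\beta)_{\beta\le\alpha}$ are closed reductions for all $\alpha<\lambda$. It need not converge. Even if it does, its limit is not one of its members.

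Two terms are *∞-joinable* if they have a common reduct. A term is *∞-confluent* if any two of its reducts are ∞-joinable.

**Compression Lemma** [13]. *In a left-linear TRS, if $t\twoheadrightarrow u$, then there is a closed reduction of length at most $\omega$ from $t$ to $u$.*

**Critical pairs.** Take variable-disjoint variants $l_1\to r_1$ and $l_2\to r_2$ of rules, and $p\in Pos_{\mathcal F}(l_1)$. If $l_1|_p$ and $l_2$ have a common, possibly infinite instance, they have a most general unifier $\theta$, found by unification without the occurs check [3]. Then $(r_1\theta,\ l_1\theta[r_2\theta]_p)$ is a *critical pair* with *source* $l_1\theta$. Root overlaps of a rule with itself are omitted. If one of the two left-hand sides is linear, the occurs check is irrelevant [1] and this is an ordinary finite critical pair.

**Forbidden patterns** [9]. A pattern is a triple $\langle u,p,\lambda\rangle$, where $u$ is a finite term, $p$ is a position of $u$, and $\lambda\in\{h,b,a\}$. An instance of $u$ at position $o$ forbids

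- the position $o.p$, if $\lambda=h$ (*here*);
- all positions strictly below $o.p$, if $\lambda=b$ (*below*);
- all positions strictly above $o.p$, if $\lambda=a$ (*above*).

For a finite set $\Pi$ of patterns, $\to_\Pi$ consists of the steps between finite terms at positions that are not forbidden. The system is *Π-terminating* if $\to_\Pi$ terminates.

## 3 Rewriting with Fairness

Fix a TRS $\mathcal R$ and a subset $\mathcal L\subseteq\mathcal R$. Reductions may use all of $\mathcal R$, but fairness is required only towards $\mathcal L$. The main case is $\mathcal L=\mathcal R$. The extra freedom is used in Section 6.

**Definition 1 (touching).** A step at position $q$ *touches* $\rho=(p,l\to r)$ if one of the following holds:

- $q\le p$;
- $q\in p.Pos_{\mathcal F}(l)$;
- $q\ge p.o$, where $l|_o$ is a variable that occurs more than once in $l$.

This depends only on $q$ and $\rho$, not on the term being rewritten.

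**Lemma 1 (persistence).** *Let $\rho$ be a redex of $t$, and let $t\twoheadrightarrow u$ by steps that do not touch $\rho$. Then $\rho$ is a redex of $u$, and $t/\rho\twoheadrightarrow u/\rho$.*

*Proof.* Let $\rho=(p,l\to r)$ and $t=C[l\sigma]_p$. Each step is parallel to $p$ or lies inside $x\sigma$ for a variable $x$ that occurs once in $l$. Thus $u=C'[l\sigma']_p$, where $C\twoheadrightarrow C'$ by steps parallel to the hole, and $x\sigma\twoheadrightarrow x\sigma'$ for all variables $x$ of $l$. Starting from $C[r\sigma]_p$, first reduce $C$. Then treat the finitely many variable occurrences of $r$ one after another. ∎

**Definition 2 (fair reduction).** A closed reduction is *$\mathcal L$-fair* if its last term has no $\mathcal L$-redex. An open reduction $(t_\beta)_{\beta<\lambda}$ is *$\mathcal L$-fair* if every $\mathcal L$-redex of every $t_\beta$ is touched by a step $t_\gamma\to t_{\gamma+1}$ with $\gamma\ge\beta$.

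Putting a closed reduction in front of an $\mathcal L$-fair reduction preserves fairness. Indeed, by Lemma 1, a redex in the added part is either touched there or survives to its end.

**Definition 3 (stability and productivity).** A term is *$d$-stable* if none of its reducts has a redex at depth less than $d$. A term $t$ is *$\mathcal L$-productive* if, for every $d$, every $\mathcal L$-fair reduction from $t$ contains a $d$-stable term. For $\mathcal L=\mathcal R$ we say *fair* and *strongly productive*.

Every reduct of a $d$-stable term is $d$-stable and agrees with it at all depths less than $d$. A terminating term is strongly productive. The term $a$ of Example 2 is not, because its open reduction towards $c^\omega$ is fair and contains no $1$-stable term.

**Lemma 2 (scheduling).** *Let $\mathcal A$ be a set of terms. Suppose that for each $u\in\mathcal A$ and each $\mathcal L$-redex $\rho$ of $u$, some closed reduction from $u$ to a member of $\mathcal A$ contains a step touching $\rho$. Then each $u_0\in\mathcal A$ starts an $\mathcal L$-fair reduction in which every term has a reduct in $\mathcal A$. If the given reductions are finite, it is finite or open of length $\omega$.*

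*Proof.* List all pairs of a position and an $\mathcal L$-rule as $\rho_0,\rho_1,\dots$, with each pair occurring infinitely often. If $\rho_n$ is a redex of $u_n$, choose $u_n\twoheadrightarrow u_{n+1}\in\mathcal A$ touching $\rho_n$. Otherwise use the empty reduction. Concatenate these segments.

If only finitely many segments are nonempty, the last term has no $\mathcal L$-redex. Otherwise we obtain an open reduction. An $\mathcal L$-redex that is never touched after its appearance would persist by Lemma 1. It would then be touched at its next turn in the list, a contradiction. ∎

**Lemma 3.** *Every term starts an $\mathcal L$-fair reduction of length at most $\omega$ consisting of $\mathcal L$-steps. Every reduct of an $\mathcal L$-productive term reaches an $\mathcal R$-normal form by at most $\omega$ such steps.*

*Proof.* For the first claim, apply Lemma 2 to the set of all terms, touching each redex by contracting it.

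For the second, let $t\twoheadrightarrow u$ with $t$ being $\mathcal L$-productive, and continue with such a fair reduction from $u$. The composite is $\mathcal L$-fair. Since reducts inherit stability, the part starting at $u$ contains a $d$-stable term for every $d$. It therefore ends in, or strongly converges to, a term that is $d$-stable for all $d$. This term is a normal form. ∎

## 4 Computing Unique Results

The local hypothesis on a term $t$ is the following.

> **(J)** Whenever $t\twoheadrightarrow u$ and $u_1\leftarrow_{\mathcal L}u\to_{\mathcal R}u_2$, the terms $u_1$ and $u_2$ are ∞-joinable.

Barendregt's proof of Newman's lemma [2, Proposition 3.1.25] builds an infinite reduction through terms that have two normal forms. We need that reduction to be fair. The way to obtain fairness comes from the bivalence argument of Fischer, Lynch and Paterson [6]. Here (J) deals with conflicting steps and Lemma 1 deals with limit ordinals.

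**Lemma 4 (separation).** *Let $t$ satisfy (J). Let $X$ and $Y$ be disjoint sets of terms, both closed under $\twoheadrightarrow$. If every $\mathcal L$-fair reduction from $t$ contains a member of $X\cup Y$, then $t$ does not have reducts in both sets.*

*Proof.* Every reduct of $t$ has a reduct in $X\cup Y$. To see this, continue fairly by Lemma 3 and use that $X\cup Y$ is closed under reduction.

Call a reduct of $t$ *ambiguous* if it has reducts in both sets. No member of $X\cup Y$ is ambiguous. We claim that the ambiguous terms satisfy the hypothesis of Lemma 2.

Suppose otherwise. Then some ambiguous $u$ has an $\mathcal L$-redex $\rho$ such that

$$
\text{no closed reduction from $u$ to an ambiguous term touches $\rho$.}\tag{1}
$$

In particular $u/\rho$ is not ambiguous. By symmetry we may assume that it has no reduct in $Y$.

Choose a closed reduction $(u_\beta)_{\beta\le\alpha}$ from $u$ to a member of $Y$. Let $\gamma$ be least such that $u_\gamma$ is not ambiguous. Then $\gamma>0$. Since $u_\gamma$ has a reduct in $Y$, it has none in $X$. We show that $u/\rho$ and $u_\gamma$ have a common reduct.

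- *Suppose $\gamma=\beta+1$.* The term $u_\beta$ is ambiguous, so by (1) the reduction $u\twoheadrightarrow u_\beta$ does not touch $\rho$. Lemma 1 shows that $\rho$ is a redex of $u_\beta$ and that $u/\rho\twoheadrightarrow u_\beta/\rho$. Now apply (J) to the peak $u_\beta/\rho\leftarrow_{\mathcal L}u_\beta\to u_\gamma$.
- *Suppose $\gamma$ is a limit.* Every step before $\gamma$ ends in an ambiguous term, so by (1) none of these steps touches $\rho$. Lemma 1 gives $u/\rho\twoheadrightarrow u_\gamma/\rho\leftarrow u_\gamma$.

The common reduct has no reduct in $X\cup Y$, which is impossible. This proves the claim.

If $t$ were ambiguous, Lemma 2 would now give an $\mathcal L$-fair reduction from $t$ in which every term has an ambiguous reduct. All its terms would be ambiguous, so it would avoid $X\cup Y$. ∎

**Theorem 1 (infinitary Newman lemma).** *Let $\mathcal R$ be any TRS and $\mathcal L\subseteq\mathcal R$. If $t$ is $\mathcal L$-productive and satisfies (J), then $t$ has exactly one normal form, and every reduct of $t$ reduces to it. In particular, $t$ is ∞-confluent.*

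*Proof.* By Lemma 3 every reduct of $t$ has a normal form. Suppose that two normal forms $n$ and $n'$ of $t$ differ at a depth less than $d$. Let $X$ consist of the $d$-stable terms that agree with $n$ at all depths less than $d$, and let $Y$ consist of the other $d$-stable terms. These sets are disjoint and closed under reduction. Every $\mathcal L$-fair reduction from $t$ meets their union. But $n\in X$ and $n'\in Y$, contrary to Lemma 4. ∎

For terminating finite terms and $\mathcal L=\mathcal R$, this is the classical lemma for TRSs.

**Theorem 2 (critical pair criterion).** *Let $\mathcal L\subseteq\mathcal R$. If every critical pair involving at least one rule of $\mathcal L$ is ∞-joinable, then the conclusions of Theorem 1 hold for every $\mathcal L$-productive term.*

*Consequently, if $T$ is a set of strongly productive terms containing the sources of all critical pairs, then all terms of $T$ are ∞-confluent if and only if all critical pairs are ∞-joinable.*

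*Proof.* We check (J) for an arbitrary peak with an $\mathcal L$-step. Steps at parallel positions commute.

Suppose one step contracts $l\sigma$ and the other rewrites an occurrence of $x\sigma$ inside it, where $x$ is a variable of $l$. Let $\sigma'$ be $\sigma$ with this value updated. Rewriting the remaining copies in $l\sigma$, and all copies in $r\sigma$, joins the two sides at $r\sigma'$. There are only finitely many copies.

Every other peak with distinct steps is an instance of a critical pair in a context, and is therefore ∞-joinable. Theorem 1 now applies. Conversely, ∞-confluence of its source makes a critical pair ∞-joinable. ∎

For left-linear systems, productivity can be tested without transfinite reductions.

**Lemma 5 (finite approximation).** *Let $\mathcal R$ be left-linear and $s\twoheadrightarrow u$.*

1. *For each $k$ there is a term $s'$ with $s\to^*s'\twoheadrightarrow u$, where the second reduction has only steps at depth greater than $k$.*
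2. *Given a redex $\rho$ of $u$, for large $k$ the term $s'$ also has the redex $\rho$, with the same symbols above it, and $s'/\rho\twoheadrightarrow u/\rho$.*

*Proof.* For (1), compress the reduction and cut it sufficiently late. For (2), let $\rho=(p,l\to r)$ and let $k$ exceed the depths of all positions in $p.Pos_{\mathcal F}(l)$. The terms $s'$ and $u$ agree up to depth $k$, and $l$ is linear, so $\rho$ is a redex of $s'$. The remaining steps do not touch it, and Lemma 1 applies. ∎

**Lemma 6.** *Let $\mathcal R$ be left-linear. If every fair open reduction of length $\omega$ from $t$ contains a $d$-stable term for every $d$, then $t$ is strongly productive.*

*Proof.* Fair closed reductions end in normal forms, so only open ones need attention. Suppose a fair open reduction $(t_\beta)_{\beta<\lambda}$ from $t$ contains no $d$-stable term. Let $\mathcal A$ consist of the terms that reduce to some $t_\beta$. No term with a reduct in $\mathcal A$ is $d$-stable.

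Let $\rho$ be a redex of $s\in\mathcal A$. Reduce $s$ to some $t_\beta$ and follow the given reduction from there. By Lemma 1 and fairness, some step $v\to v/\rho'$ on this route touches $\rho$. We have $v/\rho'\in\mathcal A$. Lemma 5 gives

$$
s\to^*s'\to s'/\rho'\twoheadrightarrow v/\rho'.
$$

So the finite reduction from $s$ to $s'/\rho'$ touches $\rho$ and ends in $\mathcal A$.

Lemma 2 now yields a fair reduction from $t$ that contains no $d$-stable term and is finite or open of length $\omega$. Both cases are impossible. ∎

In particular, the statement refuted by Example 2 becomes true for left-linear systems when the results are data.

**Corollary 1.** *Let $\mathcal R$ be left-linear with ∞-joinable critical pairs. Suppose that every open reduction of length $\omega$ from $t$ converges strongly, and that all normal forms of $t$ are constructor terms. Then $t$ is ∞-confluent.*

*Proof.* Consider a fair open reduction of length $\omega$ from $t$. By left-linearity, a redex of its limit would be present and untouched from some stage on. Hence the limit is a normal form, and so a constructor term. For each $d$, sufficiently late terms thus have no defined symbol at depth less than $d$. They are $d$-stable. Apply Lemma 6 and Theorem 2. ∎

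## 5 Proving Productivity

We now obtain productivity from termination of a restricted relation. Let $\mathcal S$ be a left-linear TRS. The *path* of a position $i_1\cdots i_k$ in a term is the word $(f_1,i_1)\cdots(f_k,i_k)$, where $f_j$ is the symbol at $i_1\cdots i_{j-1}$.

**Definition 4 (demand).** Let $W$ be the set of paths of non-variable positions in left-hand sides of $\mathcal S$. A position of a term is *demanded* if its path belongs to $W^*$. Redexes and steps at such positions are also called demanded, and $\hookrightarrow$ denotes a demanded step. A set $\Pi$ *respects demand* if it forbids no demanded position of any finite term.

Since $W$ is prefix-closed, so is $W^*$. Two facts follow.

- **(D1)** The root is demanded, as is every prefix of a demanded position. If $(p,l\to r)$ is a demanded redex, all positions in $p.Pos_{\mathcal F}(l)$ are demanded. Hence only demanded steps touch it.
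- **(D2)** A reduction without demanded steps changes neither the set of demanded positions nor their symbols. By left-linearity, it leaves the set of demanded redexes unchanged.

If $\Pi$ respects demand, Π-termination implies termination of $\hookrightarrow$ on finite terms. Demanded steps are closed under substitution. So ground Π-termination, which the transformation of [9] establishes, is enough for this implication when every sort has a finite ground term.

We recall what is needed about the *canonical* sets of [9]. They contain no above-patterns and no here-patterns with $p=\epsilon$. In each pattern $\langle u,p,\lambda\rangle$, the term $u$ is linear and has function symbols only at prefixes of $p$. Put $u'=u[x]_p$ with $x$ fresh, and consider two kinds of overlap with a left-hand side $l$:

1. $u'|_q$ unifies with $l$, where $\epsilon\ne q\in Pos_{\mathcal F}(u)$;
2. $u'$ unifies with $l|_q$, where $q\in Pos_{\mathcal F}(l)$.

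In a canonical set, no such overlap places a non-root, non-variable position of $l$ at $p$ (for $\lambda=h$) or strictly below $p$ (for $\lambda=b$).

**Lemma 7.** *Let $\Pi$ be canonical. Assume that each $\langle u,p,b\rangle\in\Pi$ with $u|_p$ a variable is accompanied by $\langle u,p,h\rangle\in\Pi$. Then $\Pi$ respects demand.*

*Proof.* Suppose an instance of $u$ at position $o$ forbids a demanded position $z$. By prefix-closure and the assumption, we may restrict attention to two cases: a here-pattern with $z=o.p$, or a below-pattern with $p\in Pos_{\mathcal F}(u)$ and $z=o.p.i$.

In both cases $z\ne\epsilon$. Factor its path into nonempty words of $W$. The last factor is the path of some $q'\ne\epsilon$ in $Pos_{\mathcal F}(l)$ for a left-hand side $l$. Write $z=o'.q'$.

The positions $o$ and $o'$ are comparable. If $o=o'.q$, then $l|_q$ is an instance of $u'$. Otherwise $o'=o.q$ with $\epsilon\ne q\in Pos_{\mathcal F}(u)$, and $l$ is an instance of $u'|_q$. Either overlap places $q'$ at the forbidden position, contrary to canonicity. ∎

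Thus all canonical sets of here-patterns respect demand. So does context-sensitive rewriting with the canonical replacement map, since all letters occurring in $W$ are replacing arguments.

The extra assumption in Lemma 7 is needed. The pattern $\langle c(x),1,b\rangle$ passes the overlap tests for the rules $g(c(b))\to e$, $f(a)\to b$ and $d\to a$. Yet it blocks the only redex of $g(c(f(d)))$, which is not a head-normal form.

**Lemma 8.** *Suppose $\hookrightarrow$ terminates on finite terms, and let $\mathcal G$ be the set of $\mathcal S$-reducts of finite terms.*

1. *$\mathcal G$ is closed under subterms.*
2. *Every open or closed reduction starting in $\mathcal G$ has finitely many demanded steps.*
3. *Every term in $\mathcal G$ has finitely many demanded positions.*

*Proof.* (1) Let $s\twoheadrightarrow u$ with $s$ finite, and let $p$ be a position of $u$. Lemma 5(1), with $k$ the depth of $p$, gives a finite $s'$ with $s'|_p\twoheadrightarrow u|_p$.

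(2) For finite $s$, let $h(s)$ be the maximal length of a $\hookrightarrow$-reduction from $s$. It exists by König's lemma. Write $s\rightrightarrows s'$ for the contraction of a set of pairwise parallel redexes. We prove by induction on $h(s)$ that

$$
s\rightrightarrows s'\quad\text{implies}\quad h(s')\le h(s).\tag{2}
$$

If one of the contracted redexes is demanded, then $s\hookrightarrow s_1\rightrightarrows s'$ for some $s_1$. Induction gives $h(s')\le h(s_1)<h(s)$.

Otherwise, let $\rho$ be any demanded redex of $s'$. By (D2) it is a demanded redex of $s$. By (D1), each contracted redex is parallel to $\rho$ or lies in one of its variable instances. Hence $s/\rho\rightrightarrows s'/\rho$, and induction gives $h(s'/\rho)\le h(s/\rho)<h(s)$. As $\rho$ was arbitrary, (2) follows.

For $u\in\mathcal G$ define

$$
H(u)=\min\{h(s)\mid s\text{ finite},\ s\twoheadrightarrow u\}.
$$

By transitivity, $H$ does not increase along $\twoheadrightarrow$. Let $\rho$ be a demanded redex of $u$, and choose $s$ attaining the minimum. For the term $s'$ of Lemma 5(2), the redex $\rho$ is demanded too, so

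$$
H(u/\rho)\le h(s'/\rho)<h(s')\le h(s)=H(u).
$$

Thus every demanded step decreases $H$.

(3) Compress a reduction from a finite term to $u$. By part (2), it passes through a finite term after which no demanded step occurs. Now use (D2). ∎

The next lemma is stated so that it also covers non-left-linear rules.

**Lemma 9.** *Assume the setting of Lemma 8. Let every rule of $\mathcal R$ be an instance of a rule of $\mathcal S$, and let $\mathcal L\subseteq\mathcal R\cap\mathcal S$. Let $\mathcal H$ be either $\mathcal G$ or the set of ground terms in $\mathcal G$. Suppose each term of $\mathcal H$ without a demanded $\mathcal L$-redex is $1$-stable in $\mathcal R$. Then every term of $\mathcal H$ is $\mathcal L$-productive in $\mathcal R$.*

*Proof.* Every $\mathcal R$-step is an $\mathcal S$-step at the same position. Hence $\mathcal H$ is closed under $\mathcal R$-reduction, as well as under subterms. If a term of $\mathcal H$ has no $\mathcal L$-redex, all its subterms are $1$-stable, so it is an $\mathcal R$-normal form. This deals with $\mathcal L$-fair closed reductions.

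For open reductions we use induction on $d$, the case $d=0$ being trivial. By Lemma 8(2), an $\mathcal L$-fair open reduction starting in $\mathcal H$ has a tail without demanded steps. By (D1) and fairness, the terms of this tail have no demanded $\mathcal L$-redex. They are therefore $1$-stable.

The tail projects to a reduction of each argument of the root. If the steps in an argument stop before the end, its projection is closed. Its last term has no $\mathcal L$-redex, since such a redex would never be touched. Otherwise the projection is open, and it inherits $\mathcal L$-fairness.

In both cases the argument eventually becomes $d$-stable, by the first paragraph or by induction. There are finitely many arguments, so at some stage all of them are $d$-stable. As no reduct has a root redex, the whole term is then $(d+1)$-stable. ∎

The procedure of [9], which we call *Π-evaluation*, takes a finite term, reduces it to a Π-normal form, outputs the root symbol and recurses on the arguments. Redexes and rules may be chosen freely. The output is a possibly infinite term.

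**Theorem 3.** *Let $\mathcal R$ be left-linear and Π-terminating, where $\Pi$ respects demand for $\mathcal R$. Then every finite term is strongly productive, and the following are equivalent.*

1. *All critical pairs are ∞-joinable.*
2. *Every finite term is ∞-confluent.*
3. *Every finite term has exactly one, possibly infinite, normal form.*
4. *On every finite term, all Π-evaluations have the same output.*

*If these conditions hold and $t$ is finitely convertible to a finite normal form $n$ through finite terms, then every Π-evaluation of $t$ halts with output $n$.*

*Proof.* Take $\mathcal S=\mathcal L=\mathcal R$. By (D2), a term without demanded redexes has no reduct with one. It is therefore $1$-stable, and Lemma 9 gives strong productivity.

In particular Π-normal forms are $1$-stable. Carry out a Π-evaluation level by level. Each level takes finitely many steps, and after $d$ levels the term is $d$-stable. So every output is a normal form of the input.

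Theorem 2 gives (1)⇒(2). Since normal forms exist, (2)⇒(3)⇒(4) follow. For (4)⇒(1), both steps from the source of a critical pair are demanded, and hence are Π-steps. An evaluation of either component thus extends to an evaluation of the source. By (4) the outputs coincide, which gives a common reduct.

Finally, by (3), finite terms related by a step have the same normal form. So the output on $t$ is $n$. As $n$ is finite, there are only finitely many recursive calls. ∎

In particular, local confluence can replace the confluence assumption made in [9]. The next example shows that this is a real weakening.

**Example 3.** Consider

$$
a\to b,\quad b\to c(a),\quad a\to A,\quad b\to B,\quad A\to c(A),\quad B\to c(B)
$$

with the canonical set $\Pi=\{\langle c(x),1,h\rangle\}$. Only root steps are allowed, and they terminate. The critical pairs are joined by

$$
b\to c(a)\to c(A)\leftarrow A,\qquad c(a)\to c(b)\to c(B)\leftarrow B.
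$$

By Theorem 3, all finite terms are ∞-confluent. The system is not confluent in the ordinary sense: the reducts $A$ and $B$ of $a$ meet only in $c^\omega$.

The condition on demand cannot be replaced by asking only that Π-normal forms be head-normal forms.

**Example 4.** Consider

$$
f(a)\to g(c),\quad c\to b,\quad g(b)\to f(d),\quad d\to a,\quad g(c)\to A,\quad f(d)\to B
$$

with $\Pi=\{\langle g(c),1,h\rangle,\langle f(d),1,h\rangle\}$. Every Π-reduction has at most two steps, and all Π-normal forms are normal forms. The cycle $f(a)\to g(c)\to g(b)\to f(d)\to f(a)$ makes both critical pairs joinable. Yet $f(a)$ has the normal forms $A$ and $B$.

## 6 Proving Equations

A *constructor system* is a TRS whose left-hand sides have constructor terms as arguments. Call it *exhaustive* if every sort has a ground constructor term, and $f(u_1,\dots,u_n)$ has a root redex whenever $f$ is defined and the $u_i$ are ground constructor terms. These constructor terms may be infinite.

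**Theorem 4 (proof by consistency).** *Let $\mathcal D$ be an exhaustive left-linear constructor system. Let $\mathcal E$ be a TRS over the same signature, not necessarily left-linear, whose left-hand sides have $\mathcal D$-defined roots. Assume the following.*

1. *There is a left-linear $\mathcal S\supseteq\mathcal D$ such that every rule of $\mathcal E$ is an instance of a rule of $\mathcal S$, and demanded $\mathcal S$-reduction terminates on finite terms. The latter holds if $\mathcal S$ is Π-terminating for a demand-respecting $\Pi$.*
2. *Every critical pair of $\mathcal D\cup\mathcal E$ involving a rule of $\mathcal D$ is ∞-joinable in $\mathcal D\cup\mathcal E$.*

*Then every finite ground term is ∞-confluent in $\mathcal D\cup\mathcal E$. Its unique normal form is a constructor term and is also its unique $\mathcal D$-normal form. In particular, the two sides of each finite ground instance of a rule of $\mathcal E$ have the same $\mathcal D$-normal form.*

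*Proof.* Demand and $\mathcal G$ refer to $\mathcal S$. We first show that every ground $u\in\mathcal G$ with a defined root has a demanded $\mathcal D$-redex.

By Lemma 8(3), we can choose a maximal demanded position $p$ carrying a defined symbol. In the arguments of $u|_p$, replace all outermost subterms with defined roots by ground constructor terms. By exhaustiveness, the result is an instance of a left-hand side $l$ of $\mathcal D$.

If a replacement took place at some $q\in Pos_{\mathcal F}(l)$, then $q$ has the same path in $u|_p$ as in $l$. So $p.q$ would be demanded, contrary to maximality. Hence $u|_p$ agrees with $l$ on $Pos_{\mathcal F}(l)$. Since $l$ is linear, $u|_p$ is an instance of $l$, as required.

A ground term of $\mathcal G$ without a demanded $\mathcal D$-redex therefore has a constructor root, and is $1$-stable in $\mathcal R=\mathcal D\cup\mathcal E$. By Lemma 9 with $\mathcal L=\mathcal D$, every finite ground term $t$ is $\mathcal D$-productive in $\mathcal R$. By Theorem 2 it is ∞-confluent and has a unique $\mathcal R$-normal form. By Lemma 3 this is reachable by $\mathcal D$-steps.

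Every $\mathcal D$-normal form of $t$ lies in $\mathcal G$, as do its subterms. By the first part of the proof it is a constructor term, so it is the $\mathcal R$-normal form of $t$. The last claim follows because the two sides are related by an $\mathcal R$-step. ∎

The joins in (2) may use the equations being proved in any context. Critical pairs between two rules of $\mathcal E$ need not be considered.

**Example 5.** In Example 1, use a sort of numbers with constructors $0$ and $\mathsf s$, and a sort of streams with constructor $:$. Then $\mathcal D$ is exhaustive. Obtain $\mathcal S$ from $\mathcal D\cup\mathcal E$ by replacing the last shortcut with $\mathsf{zip}(xs,ys)\to\mathsf{dup}(xs)$. This rule serves only the termination proof and need not be valid.

Interpret the symbols over the nonnegative reals by

$$
\begin{gathered}
[0]=[\mathsf s](x)=0,\qquad [:](x,y)=x+y/2,\qquad [\mathsf{nat}]=2,\\
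[\mathsf{inf}](x)=[\mathsf{inc}](x)=x+1,\qquad [\mathsf{zip}](x,y)=2x+2y+2,\\
[\mathsf{tl}](x)=[\mathsf{2nd}](x)=[\mathsf{dup}](x)=2x+1.
\end{gathered}
$$

Every rule of $\mathcal S$ decreases the value by at least $1/2$. The nonempty words of $W$ are $(\mathsf{2nd},1)(:,2)$ and the letters $(f,1)$ for $f\in\{\mathsf{2nd},\mathsf{tl},\mathsf{inc},\mathsf{zip},\mathsf{dup}\}$. Along each of them, the product of the argument coefficients is at least $1$. So every demanded step decreases the value of the whole term by at least $1/2$, and condition (1) holds.

Up to symmetry there are three critical pairs. They are joined as follows:

$$
\begin{aligned}
\mathsf{inc}(x:\mathsf{inf}(\mathsf s(x)))
&\to \mathsf s(x):\mathsf{inc}(\mathsf{inf}(\mathsf s(x)))\\
&\to \mathsf s(x):\mathsf{inf}(\mathsf s^2(x))\leftarrow\mathsf{inf}(\mathsf s(x)),\\[1ex]
0:\mathsf s(0):\mathsf{inc}(\mathsf{tl}(\mathsf{nat}))
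&\to 0:\mathsf s(0):\mathsf{inc}(\mathsf{tl}(\mathsf{inf}(0)))\\
&\to^* 0:\mathsf s(0):\mathsf{inf}(\mathsf s^2(0))\leftarrow^*\mathsf{inf}(0),\\[1ex]
x:\mathsf{zip}(x:xs,xs)
&\to x:x:\mathsf{zip}(xs,xs)\\
&\to x:x:\mathsf{dup}(xs)\leftarrow\mathsf{dup}(x:xs).
\end{aligned}
$$

By Theorem 4, the shortcuts do not change the value of any finite ground term.

The second join uses the equation for $\mathsf{nat}$ underneath $\mathsf{tl}$. Such circular reasoning is unsound in general. With the definition $\mathsf{nat}\to0:\mathsf{tl}(\mathsf{nat})$ the critical pair would still be joinable, although $\mathsf{nat}$ would have no second element. Condition (1) excludes this, because $\mathsf{tl}(\mathsf{nat})$ would lie on a demanded cycle.

## 7 Conclusion and Related Work

We have shown that strong productivity can replace termination in Newman's lemma and in the critical pair criterion. For left-linear systems, one termination proof under demand-respecting forbidden patterns establishes this hypothesis for all finite terms. The methods of [9, 10] provide such termination proofs.

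Infinitary confluence was established for orthogonal systems, with restrictions on collapsing rules, in [13], and for weakly orthogonal systems without collapsing rules in [5]. Lucas [16] studies what ordinary confluence implies for transfinite rewriting. To our knowledge, Theorem 2 is the first criterion for infinitary confluence that admits arbitrary ∞-joinable critical pairs. It says nothing about unproductive terms, so it does not subsume the results on orthogonal systems.

The closest finitary results are those of Gramlich and Lucas [8] and of Hirokawa and Middeldorp [11]. The former combine context-sensitive termination with context-sensitive joins and a further condition on the rules. The latter require relative termination of the steps that form critical peaks. Both prove ordinary confluence of left-linear systems. We allow unrestricted joins, and Example 3 shows that ordinary confluence then cannot be the conclusion.

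Fair derivations and their limits go back to Dershowitz, Kaplan and Plaisted [4]. Definition 3 is modelled on Raffelsieper's strong productivity [20], which is formulated with outermost-fair reductions and constructor results. He and Lucas [17] derive productivity from context-sensitive termination. Lemmas 8 and 9 adapt this idea to paths, transfinite reductions and non-left-linear rules.

Proof by consistency is due to Musser [18] and to Huet and Hullot [12]. Restricting it to overlaps with the defining rules follows Fribourg [7]. Those methods rest on termination. For streams, Zantema and Endrullis [22] use circular coinduction and identify special contexts in which a hypothesis may be applied. Theorem 4 allows every context, at the price of a restricted termination proof that includes the equations.

We do not provide a decision procedure for ∞-joinability; in applications, finite joins are the natural certificates. Two questions remain open here: whether there is a comparable checkable criterion for systems with unproductive terms, and whether the argument extends to higher-order rewriting.
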